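# A Short Proof of Noise-Tolerant PAC Learning of Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite pruning followed by hinge loss minimization was recently shown to PAC learn multiclass linear classifiers under nasty noise, when the clean data have a margin and come from a mixture of bounded covariance distributions. The known proof uses dense pancakes, a covering net, and a subgradient analysis of the KKT conditions. We prove the same theorem, for the same algorithm, with none of these. After pruning, the target has small hinge loss, so the minimizer does too. Small loss forces a large margin at the mean of every mixture component, and a tail bound carries the correct label from each mean to its component. The proof also covers logconcave mixtures, and it lowers the sample size from $\tilde O(k^2d)$ to $\tilde O(kd)$ for $k$ classes in dimension $d$.

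## 1 Introduction

This paper concerns the robustness of hinge loss minimization for multiclass linear classifiers (MLCs). Without assumptions on the data, the tolerable rate of adversarial corruption vanishes with the target error (Kearns & Li, 1988). For halfspaces, a margin together with concentration removes this obstacle (Talwar, 2020; Shen, 2025). Anonymous (2027), which we call *the source paper*, extends this conclusion to $k$ classes and nasty noise. All three positive results are proved by showing that a misclassified point with many clean neighbors contradicts first-order optimality. We ask whether that argument is needed.

> Does the multiclass guarantee already follow from the value of the hinge loss?

We show that it does. Let $k\ge2$. A matrix $W\in\mathbb R^{k\times d}$ with rows $W_y$ defines the classifier $h_W(x)=\arg\max_{y\in[k]}\langle W_y,x\rangle$, with ties going to the smallest label. Clean samples have the form $(x,h_{W^*}(x))$, where $x\sim\mathcal D_X$ and $W^*$ is the target.

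**Definition 1.1** (PAC learning of MLCs with nasty noise). Fix $\epsilon,\delta\in(0,1)$. An adversary sees a list $\overline S$ of $n$ independent clean samples and overwrites at most $\eta n$ of them arbitrarily. From the resulting list $S$, the learner must find $\widehat W$ such that, with probability at least $1-\delta$,
$$\mathrm{err}(\widehat W):=\Pr_{x\sim\mathcal D_X}\big(h_{\widehat W}(x)\ne h_{W^*}(x)\big)\le\epsilon .$$

### 1.1 Main results

The assumptions and Algorithm 1 (Section 4) are those of the source paper.

**Assumption 1.1** (Margin). $\|W^*\|_F\le1$, and every clean sample $(x,y)$ has $\langle W^*_y-W^*_{y'},x\rangle\ge\gamma$ for all $y'\ne y$.

**Assumption 1.2** (Mixture). $\mathcal D_X=\sum_{j=1}^Kq_j\mathcal D_j$ with all $q_j\ge\alpha$. Each $\mathcal D_j$ has mean $\mu_j$ and covariance $\Sigma_j\preceq\sigma^2\mathbb I$, where $\sigma>0$.

**Assumption 1.3** (Logconcave mixture). Assumption 1.2 holds and every $\mathcal D_j$ is logconcave.

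Let $C\ge4$ be the constant used by the algorithm, and let $c_0$ be a large enough absolute constant. Both theorems use the conditions
$$\alpha\in\Big[\frac{0.6}{k},\frac1k\Big],\qquad \gamma>\max(4\tau,4C\sigma),\qquad \eta\le\min\Big\{\frac{\alpha}{300},\Big(\frac{\alpha\gamma}{16C\sigma}\Big)^2\Big\},\qquad n\ge c_0\,kd\log\frac{kd}{\delta}.\tag{1}$$

**Theorem 1.2** (Main theorem, bounded covariance). *Under Assumptions 1.1 and 1.2, and (1) with $\tau=2\sigma\sqrt{k/\epsilon}$, the output of Algorithm 1 has $\mathrm{err}(\widehat W)\le\epsilon$ with probability at least $1-\delta$.*

**Theorem 1.3** (Main theorem, logconcave). *The same conclusion holds under Assumptions 1.1 and 1.3, and (1) with $\tau=2\sigma(\log\frac k\epsilon+1)$.*

**Remark 1.4** (The original theorems follow). Theorems 1.2 and 1.3 of the source paper have the same conditions on $\alpha$ and $\gamma$. They assume $\eta\le2^{-12}k^{-2}$ and $n=\Omega(N)$, where
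$$N=k^2\Big(d\log d+\log\frac{k}{\epsilon\delta}\Big)+kd\log\frac1\delta .$$
Our noise threshold is larger, because $\alpha/300\ge1/(500k)$ and $(\alpha\gamma/(16C\sigma))^2>\alpha^2/16>1/(45k^2)$. For the sample size, $kd\log k$ is at most $k^2d\log d$ if $d\ge2$, and at most $k^2\log k$ if $d=1$. Hence $kd\log(kd/\delta)\le2N$.

**Remark 1.5** (Noise rate). In Theorem 1.2 we have $\gamma>8\sigma\sqrt k$, so (1) permits $\eta=\Omega(1/k)$ for constant $C$. This gain comes only from keeping $\gamma$ in the noise condition. It could also be extracted from Lemma 5.3 of the source paper.

### 1.2 Overview of techniques

**Comparing loss values.** The target has zero loss on clean samples. Its loss on a corrupted sample is therefore bounded by the distance to any clean sample with the same label. The pruning program controls these distances, so the target, and hence the minimizer, has total loss at most $\alpha n/8$.

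**Evaluating the loss at the means.** Read as a bound on the number of mistakes, this gives only error of order $\alpha$, however small $\epsilon$ is. We use it instead to bound the loss at the $K$ points $\mu_j$. The loss is Lipschitz, so its value at $\mu_j$ is at most its average over nearby samples plus their average distance to $\mu_j$. Each term is at most $1/4$. The minimizer thus has margin $\gamma/2$ at every mean, and a tail bound for the test point finishes the proof.

**One kind of sample estimate.** Beyond two counts, we need only second moment bounds on the sample, of the kind already required for feasibility of the pruning program. A second moment bound controls all classifiers at once, so no net is needed.

## 2 Related Work

Nasty noise was introduced by Bshouty et al. (1999). Talwar (2020) introduced dense pancakes and the accompanying gradient argument. Shen (2025) combined them with outlier removal to tolerate a constant rate of malicious noise, and Li (2026) studies higher moment certificates in the same framework. For multiclass learning, Adhikari & Zeng (2026) use the gradient argument after a robust clustering routine. Their stated sample size, for that different algorithm, omits the last term of $N$. The source paper prunes with the semidefinite program analyzed here. We know of no earlier proof of its theorems that avoids the pancake and gradient analysis.

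Several of our ingredients come from the source paper: the block weights that witness feasibility, truncation followed by matrix Chernoff, the count of pruned points, and the observation that a survivor puts constant weight on clean samples with its label. We reprove each of them.

Comparing the hinge losses of the minimizer and the target, with corrupted points controlled by a variance bound and Cauchy–Schwarz, goes back to Awasthi et al. (2017). They reach small error through repeated localization. Steinhardt et al. (2017b) also bound the effect of poisoning through loss values. Averaging over a large subset of a set with bounded second moment is the idea behind resilience (Steinhardt et al., 2017a; see also Charikar et al., 2017). Our contribution is to evaluate the loss at the component means, which makes a single loss comparison sufficient.

## 3 Preliminaries

Logarithms are natural, and $\mathcal W=\{W\in\mathbb R^{k\times d}:\|W\|_F\le1\}$. We write $S=((x_i,y_i))_{i\in[n]}$. The set of overwritten indices is $S_D$, and all other indices are *clean*.

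**Generalized hinge loss.** Define
$$\ell(W;x,y)=\max_{y'\in[k]}\Big\{\mathbb 1(y'\ne y)-\frac{\langle W_y-W_{y'},x\rangle}{\gamma}\Big\},\qquad \|z\|_W=\frac{\sqrt2}{\gamma}\,\|Wz\|_2 .$$
We use three elementary facts.

- **(F1)** The loss is nonnegative, and $\ell(W^*;x,y)=0$ on clean samples. If $\ell(W;x,y)<1$, then $h_W(x)=y$.
- **(F2)** $\ell(W;x,y)\le\ell(W;x',y)+\|x-x'\|_W$.
- **(F3)** If $W\in\mathcal W$, $b_i\ge0$ and $\sum_ib_iz_iz_i^\top\preceq\lambda\mathbb I$, then $\sum_ib_i\|z_i\|_W^2\le2\lambda/\gamma^2$.

(F1) follows from the definition and Assumption 1.1. (F2) follows from $|u_y-u_{y'}|\le\sqrt2\|u\|_2$ with $u=W(x-x')$. (F3) follows from $\mathrm{tr}(WMW^\top)\le\lambda\|W\|_F^2$ for $M\preceq\lambda\mathbb I$.

**Regular samples.** Let $y_j^*=h_{W^*}(\mu_j)$. For $T\subseteq[n]$, put $M_j(T)=\sum_{i\in T}(x_i-\mu_j)(x_i-\mu_j)^\top$.

**Definition 3.1** (Regular sample). $S$ is *regular* if, for each $j\in[K]$, there are sets $G_j,H_j\subseteq\{i:y_i=y_j^*\}$, both of size at least $\frac58q_jn$, such that:

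- **(R1)** the $G_j$ are disjoint, $\sum_j|G_j|\ge(1-\alpha/16)n$, and $\sum_jM_j(G_j)\preceq4\sigma^2n\,\mathbb I$;
- **(R2)** $M_j(H_j)\preceq4\sigma^2q_jn\,\mathbb I$ for every $j$.

We use (R1) for feasibility and (R2) for the loss at the means.

## 4 Algorithm

Pruning looks for a symmetric nonnegative matrix $(a_{ii'})_{i,i'\in[n]}$, with row sums $a_i$, that satisfies
$$\begin{gathered}a_i\le1,\qquad a_{ii'}=0\ \text{ if }y_i\ne y_{i'},\qquad a_{ii'}\le\frac{4a_i}{\alpha n},\qquad \sum_ia_i\ge\Big(1-\frac\alpha{16}\Big)n,\\ \frac12\sum_{i,i'}a_{ii'}(x_i-x_{i'})(x_i-x_{i'})^\top\preceq\frac{C^2\sigma^2n}{4}\,\mathbb I.\end{gathered}\tag{2}$$

**Algorithm 1** (Multiclass SVM).

1. Run Algorithm 2 to obtain $\widehat S$. If it fails, return a constant classifier.
2. Return any $\widehat W$ that minimizes $L(W):=\sum_{i\in\widehat S}\ell(W;x_i,y_i)$ over $\mathcal W$.

**Algorithm 2** (Pruning).

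1. Find any solution of (2), or report failure if there is none.
2. Return $\widehat S=\{i:a_i\ge1/2\}$.

Both optimization problems are convex programs of polynomial size.

## 5 Analysis

Throughout, we assume the hypotheses of Theorem 1.2 or of Theorem 1.3. We state two loss bounds, deduce the theorems, and then turn to pruning and the sample size. Appendices A–D contain the proofs.

### 5.1 Loss Analysis

The following two lemmas are deterministic.

**Lemma 5.1** (Loss of the target). *For every solution of (2), $L(W^*)\le2C\sigma n\sqrt\eta/\gamma\le\alpha n/8$.*

**Lemma 5.2** (Loss at the means). *Suppose that $S$ is regular and at most $\alpha n/8$ indices are pruned. If $W\in\mathcal W$ and $L(W)\le\alpha n/8$, then $\ell(W;\mu_j,y_j^*)\le1/2$ for every $j$.*

### 5.2 Analysis of Algorithm 1

The next lemma does not involve the sample. It is the only place where the two theorems differ.

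**Lemma 5.3** (From a mean to its component). *Let $x\sim\mathcal D_j$.*

*(a) $\Pr(h_{W^*}(x)\ne y_j^*)\le\epsilon/(32k)$.*

*(b) If $W\in\mathcal W$ and $\ell(W;\mu_j,y_j^*)\le1/2$, then $\Pr(h_W(x)\ne y_j^*)\le\epsilon/(8k)$.*

*Proof of Theorems 1.2 and 1.3.* By Proposition 5.5 below, $S$ is regular with probability at least $1-\delta$. In that case, by Proposition 5.4, pruning succeeds and removes at most $\alpha n/8$ indices. Since $W^*\in\mathcal W$, Lemma 5.1 gives $L(\widehat W)\le L(W^*)\le\alpha n/8$. Lemma 5.2 then gives $\ell(\widehat W;\mu_j,y_j^*)\le1/2$ for every $j$. By Lemma 5.3,
$$\mathrm{err}(\widehat W)\le\sum_jq_j\Big(\frac{\epsilon}{32k}+\frac{\epsilon}{8k}\Big)\le\epsilon.\qquad\square$$

### 5.3 Analysis of Algorithm 2

Uniform weights within each $G_j$ solve the program, and the total weight constraint limits how much any solution can prune.

**Proposition 5.4** (Feasibility and retention). *If $S$ is regular, then (2) has a solution. Every solution prunes at most $\alpha n/8$ indices.*

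### 5.4 Sample Complexity

We obtain $G_j$ and $H_j$ from the draws of component $j$ by discarding those that are overwritten, have a label other than $y_j^*$, or lie very far from $\mu_j$.

**Proposition 5.5** (Regularity). *With probability at least $1-\delta$ over $\overline S$, every list $S$ that the adversary can produce is regular.*

## 6 Conclusion and Limitations

Both main theorems of the source paper follow from one loss comparison, one average in each component, and a tail bound. The proof uses optimality only through the inequality $L(\widehat W)\le\alpha n/8$.

Our argument needs the mixture structure. It does not replace the general theorem of Talwar (2020), which covers other distributions with dense pancakes and critical points of nonconvex losses. Like the original theorems, ours concern exact solutions of (2) and require a margin that depends on $\epsilon$. We do not claim that the noise rate or sample size is optimal.

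## AI Use Statement

An AI system developed the proof and wrote this paper.

## Reproducibility Statement

No lemma of the source paper is assumed. Apart from elementary inequalities, the only external results used are the three tail bounds in Appendix E, which the source paper also uses.

## A Loss Analysis

*Proof of Lemma 5.1.* Write $\ell_i=\ell(W^*;x_i,y_i)$ and let $i\in\widehat S$. Row $i$ puts weight at most $\eta n\cdot4a_i/(\alpha n)\le a_i/2$ on $S_D$. It therefore puts weight at least $a_i/2\ge1/4$ on clean indices.

If $i'$ is clean and $a_{ii'}>0$, then $y_{i'}=y_i$ and $\ell_{i'}=0$, so (F2) gives $0\le\ell_i\le\|x_i-x_{i'}\|_{W^*}$. Hence
$$\frac14\sum_{i\in\widehat S}\ell_i^2\le\sum_{i,i'}a_{ii'}\|x_i-x_{i'}\|_{W^*}^2\le\frac{C^2\sigma^2n}{\gamma^2},$$
where the last step is (F3) applied to the matrix constraint in (2). At most $\eta n$ of the $\ell_i$ are nonzero, so Cauchy–Schwarz gives $L(W^*)\le\sqrt{\eta n}\cdot2C\sigma\sqrt n/\gamma$. By (1), this is at most $\alpha n/8$. $\square$

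*Proof of Lemma 5.2.* Let $H=H_j\cap\widehat S$, so that $|H|\ge\frac58q_jn-\frac18\alpha n\ge q_jn/2$. Every $i\in H$ has label $y_j^*$, so (F2) gives
$$\ell(W;\mu_j,y_j^*)\le\ell(W;x_i,y_i)+\|x_i-\mu_j\|_W .$$
By (R2) and (F3), $\sum_{i\in H}\|x_i-\mu_j\|_W^2\le8\sigma^2q_jn/\gamma^2$. Average the display over $H$, using $\ell\ge0$ and Cauchy–Schwarz:
$$\ell(W;\mu_j,y_j^*)\le\frac{L(W)}{|H|}+\sqrt{\frac{8\sigma^2q_jn}{\gamma^2|H|}}\le\frac14+\frac{4\sigma}{\gamma}\le\frac12 .$$
The last step uses $\gamma>4C\sigma\ge16\sigma$. $\square$

## B Analysis of Algorithm 1

*Proof of Lemma 5.3.* For any $W\in\mathcal W$, the vector $Z=W(x-\mu_j)$ has $\mathbb E\|Z\|_2^2=\mathrm{tr}(W\Sigma_jW^\top)\le\sigma^2$. We claim that
$$\Pr\big(\|Z\|_2>s\tau/2\big)\le\frac{\epsilon}{ks^2}\qquad\text{for all }s\ge2 .$$
For $\tau=2\sigma\sqrt{k/\epsilon}$, this is Markov's inequality for $\|Z\|_2^2$. In the logconcave case $\tau/2=\sigma\log(ek/\epsilon)$, and Lemma E.3 bounds the probability by
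$$e\Big(\frac{ek}{\epsilon}\Big)^{-s}=\frac\epsilon k\Big(\frac{ek}{\epsilon}\Big)^{1-s}\le\frac\epsilon k\,4^{1-s}\le\frac{\epsilon}{ks^2},$$
because $2^{s-1}\ge s$. Taking $s=4\sqrt2\,t$ and using $\gamma>4\tau$, we obtain
$$\Pr\big(\|x-\mu_j\|_W\ge t\big)\le\frac{\epsilon}{32kt^2}\qquad\text{for all }t\ge\tfrac12.\tag{3}$$

(a) Let $y=h_{W^*}(x)$, so that $\ell(W^*;x,y)=0$. If $\|x-\mu_j\|_{W^*}<1$, then $\ell(W^*;\mu_j,y)<1$ by (F2), and $y=y_j^*$ by (F1). Apply (3) to $W^*$ with $t=1$.

(b) If $\|x-\mu_j\|_W<1/2$, then $\ell(W;x,y_j^*)<1$ by (F2), and $h_W(x)=y_j^*$ by (F1). Apply (3) with $t=1/2$. $\square$

## C Sample Complexity

**Lemma C.1** (Truncation). *Let $z_1,\dots,z_n\in\mathbb R^d$ be independent with $\mathbb Ez_iz_i^\top\preceq\lambda\mathbb I$, and let $\lambda,\beta>0$. Except with probability $(d+1)(e/4)^{\beta n/d}$, there is a set $T$ of at most $\beta n$ indices with $\sum_{i\notin T}z_iz_i^\top\preceq4\lambda n\,\mathbb I$.*

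*Proof.* Put $R=4d\lambda/\beta$ and $T=\{i:\|z_i\|_2^2>R\}$. Markov's inequality gives $\Pr(i\in T)\le\beta/4$. Apply Lemma E.2 to the scalars $\mathbb 1(i\in T)\le1$ with $u=\beta n$, and to the matrices $\mathbb 1(i\notin T)z_iz_i^\top\preceq R\,\mathbb I$ with $u=4\lambda n$. The two failure probabilities are at most $(e/4)^{\beta n}$ and $d(e/4)^{\beta n/d}$. $\square$

*Proof of Proposition 5.5.* Write $\overline S=((\bar x_i,\bar y_i))_{i\in[n]}$, and let $I_j$ be the set of indices drawn from $\mathcal D_j$. For $i\in I_j$, set $z_i=\bar x_i-\mu_j$. Let $F=\bigcup_j\{i\in I_j:\bar y_i\ne y_j^*\}$. By Lemma 5.3(a), $\Pr(i\in F)\le1/(32k)\le\alpha/19$. So by Lemma E.1, except with probability $(K+1)e^{-\Omega(\alpha n)}$,
$$|F|\le\alpha n/18\qquad\text{and}\qquad|I_j|\ge\tfrac34q_jn\ \text{ for all }j .$$

Apply Lemma C.1 with $\beta=\alpha/300$ to the vectors $z_i$, with $\lambda=\sigma^2$, to get a set $T_0$. For each $j\in[K]$, apply it with the same $\beta$ to the vectors $\mathbb 1(i\in I_j)z_i$, with $\lambda=q_j\sigma^2$, to get a set $T_j$.

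All these events concern only the original draws. Their total failure probability is at most $(K+1)(d+2)e^{-\Omega(\alpha n/d)}$, with an absolute implied constant. Since $K\le1/\alpha\le2k$, this is at most $\delta$ when $c_0$ is large enough.

Now let the adversary choose $S_D$, and put
$$G_j=I_j\setminus(F\cup S_D\cup T_0),\qquad H_j=I_j\setminus(F\cup S_D\cup T_j).$$
These sets consist of clean indices with label $y_j^*$. Each removed union has size at most $(\frac1{18}+\frac2{300})\alpha n<\alpha n/16$. Hence $\sum_j|G_j|\ge(1-\alpha/16)n$, and $|G_j|,|H_j|\ge(\frac34-\frac1{16})q_jn\ge\frac58q_jn$. The matrix bounds in (R1) and (R2) follow from those of Lemma C.1 by dropping positive semidefinite terms. $\square$

## D Analysis of Algorithm 2

*Proof of Proposition 5.4.* Set $a_{ii'}=1/|G_j|$ if $i,i'$ lie in the same $G_j$, and $a_{ii'}=0$ otherwise. The row sums are $1$ on $\bigcup_jG_j$ and $0$ elsewhere. The scalar constraints hold because each $G_j$ has a single label, $|G_j|\ge\alpha n/4$, and $\sum_j|G_j|\ge(1-\alpha/16)n$.

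Let $v_j$ be the average of $x_i-\mu_j$ over $G_j$. Expanding around $\mu_j$ gives
$$\frac1{2|G_j|}\sum_{i,i'\in G_j}(x_i-x_{i'})(x_i-x_{i'})^\top=M_j(G_j)-|G_j|\,v_jv_j^\top\preceq M_j(G_j).$$
Summing over $j$ and using (R1) and $C\ge4$ gives the matrix constraint.

Finally, every solution has $a_i\le1$ and $\sum_i(1-a_i)\le\alpha n/16$. Each pruned index contributes more than $1/2$ to this sum, so at most $\alpha n/8$ indices are pruned. $\square$

## E Useful Lemmas

**Lemma E.1** (Chernoff). *Let $X$ be a sum of $n$ independent indicators, and let $s\in[0,1]$. If each has mean at most $p$, then $\Pr(X\ge(1+s)pn)\le e^{-s^2pn/3}$. If each has mean at least $p$, then $\Pr(X\le(1-s)pn)\le e^{-s^2pn/2}$.*

**Lemma E.2** (Matrix Chernoff; Tropp, 2012, Theorem 1.1). *Let $X$ be a sum of independent symmetric $d\times d$ matrices $X_i$ with $0\preceq X_i\preceq R\,\mathbb I$, and let $m=\lambda_{\max}(\mathbb EX)$. For every positive $u\ge4m$, $\Pr(\lambda_{\max}(X)\ge u)\le d(e/4)^{u/R}$.*

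Tropp's bound at the threshold $u=(1+s)m$ is $d\,[e^s/(1+s)^{1+s}]^{m/R}\le d\,(e/(1+s))^{u/R}$. This gives the form above because $1+s\ge4$. The case $m=0$ is trivial.

**Lemma E.3** (Logconcave tails; Lovász & Vempala, 2007, Theorem 5.1 and Lemma 5.17). *Let $Z$ be an affine image of a logconcave random vector, with $\mathbb E\|Z\|_2^2\le\sigma^2$. Then $\Pr(\|Z\|_2>r\sigma)\le e^{1-r}$ for every $r>1$.*
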